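# Exact Algorithms and Complexity for the Competitive Facility Location Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the leader–follower facility location problem with fixed costs on a tree with $m$ vertices, where each consumer uses the nearest open facility and the profits are integers. If the profits are monotone and the follower's fixed costs are positive integers not exceeding $K$, then an optimal *cooperative* solution can be found in time $m^{O(K)}$ times a polynomial in the input size. In contrast, finding an optimal *noncooperative* solution is strongly NP-hard already for $K=3$ and monotone profits 0 and 1. We also analyze the random trees used by Beresnev and Mel'nikov as test instances. With probability tending to 1, an optimal noncooperative solution can be found on them in quasi-polynomial time. Their branch-and-bound method takes exponentially many steps on these instances under every branching rule, even when a sufficiently small fixed relative error is allowed.

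Keywords: *bilevel programming, competitive location, cooperative and noncooperative solutions, dynamic programming, branch-and-bound method, random tree*

## INTRODUCTION

In the model of Beresnev and Mel'nikov [3], a leader and then a follower open facilities and pay fixed costs. Every consumer goes to the open facility that it likes best. The follower may have several optimal responses. A solution is *noncooperative* if the follower takes the response worst for the leader, and *cooperative* if it takes the best one.

The branch-and-bound algorithm of [3] searches for noncooperative solutions under monotone profits. It was tested on random trees with small integer costs, and none of the instances with 60 vertices was solved to proven optimality. We ask whether this difficulty belongs to the instances, to the solution concept, or to the method.

The problem is $\Sigma_2^P$-hard in general and NP-hard on stars [8]. The later exact method of [4] generates cuts from an exponential family. In the related discrete $(r|p)$-centroid problem, the numbers of facilities are prescribed. That problem is polynomially solvable on paths and NP-hard on spiders [9]. We know of no earlier polynomial exact algorithm for the fixed-cost model on arbitrary trees with small costs.

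Our results are as follows. All profits are assumed to be integers.

1. On every tree, the cooperative problem is polynomially solvable if the profits are monotone and the follower's costs are bounded positive integers (Theorem 1). The degrees, the edge lengths, the leader's costs, and the numbers of open facilities are unrestricted.
2. Under the same assumptions, the noncooperative problem is strongly NP-hard. Thus the tie-breaking rule alone changes the complexity. Moreover, neither monotonicity nor the bound on the costs can be dropped from the first result unless P = NP (Theorem 3).
3. On the random instances of [3], the noncooperative problem is solvable exactly in quasi-polynomial time with high probability. No branching rule makes the method of [3] subexponential on them (Theorems 2 and 4).

The exponents in our algorithms are large, and Theorem 4 is asymptotic. We make no claim about running times at the sizes tested in [3]. We also do not obtain a polynomial algorithm for noncooperative solutions of the random instances.

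Recording the nearest facility at a cut vertex is classical in single-level location on trees [7, 10]. Comparing tables of optimal values up to an additive constant is the idea behind finite integer index [5]. The main additional step here is to show that the follower's table, which has $m+1$ entries, is described up to such a constant by $2K$ thresholds. Lower bounds for branch-and-bound from many independent copies of one small instance appear, for example, in [2].

Section 1 states the problem, and Section 2 gives a dynamic programming scheme. Section 3 derives the two algorithms. Section 4 contains the hardness results, and Section 5 treats random trees.

## 1. THE COMPETITIVE FACILITY LOCATION PROBLEM ON A TREE

Take a tree on $V=\{1,\dots,m\}$ with positive rational edge lengths and distance $d$. Every vertex is both a site and a consumer. We write $i\succ_j k$ if $d(j,i)<d(j,k)$, or if these distances are equal and $i<k$. A dummy site $0$ comes last in every order. For $Y\subseteq V$, let $i_j(Y)$ be the best element of $Y\cup\{0\}$ for consumer $j$.

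The data are:

- the leader's costs $f_i$, which are nonnegative rationals or $+\infty$;
- the follower's costs $g_i$, which are positive integers;
- the profits $p_{ij}$, which are nonnegative integers, with $p_{0j}=0$.

The profits are *monotone* if $i\succ_j k$ implies $p_{ij}\ge p_{kj}$.

Suppose that the leader opens $X$ and the follower opens $Z$. If $i_j(Z)\succ_j i_j(X)$, the follower captures $j$, and we put $r_j=p_{i_j(Z)j}$ and $l_j=0$. Otherwise $r_j=0$ and $l_j=p_{i_j(X)j}$. The two objective functions are

$$L(X,Z)=\sum_j l_j(X,Z)-f(X),\qquad F(X,Z)=\sum_j r_j(X,Z)-g(Z),$$

where $f(X)=\sum_{i\in X}f_i$ and $g(Z)=\sum_{i\in Z}g_i$.

Put $F^*(X)=\max_Z F(X,Z)$, and call the maximizers the *optimal responses* to $X$. They are disjoint from $X$, as required in [3], because $g_i>0$. Let $L^+(X)$ and $L^-(X)$ be the largest and the smallest value of $L(X,Z)$ over the optimal responses. The cooperative problem is to maximize $L^+$, and the noncooperative problem is to maximize $L^-$.

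For monotone profits we will use the following property:

$$r_j(X,Z')\ge r_j(X,Z)\quad\text{whenever}\quad i_j(Z')\succeq_j i_j(Z). \tag{1}$$

Below, "poly" denotes a polynomial in the input size whose degree is an absolute constant.

## 2. THE DYNAMIC PROGRAMMING SCHEME

Fix $\rho\in(0,\infty]$ such that $p_{ij}=0$ whenever $d(i,j)>\rho$. The choice $\rho=\infty$ is always possible. Put $b_j(Y)=i_j(Y)$ if $Y$ has a site within distance $\rho$ of $j$, and $b_j(Y)=0$ otherwise. Then $r_j$ and $l_j$ depend only on $b_j(X)$ and $b_j(Z)$.

Root the tree and order the children of every vertex. A *part* with *gate* $v$ is the set consisting of $v$ and the subtrees of its first $s$ children, where $s\ge0$. There are $2m-1$ parts. Each is a singleton or a disjoint union of two smaller parts, and $V$ is a part. Every path from a part to its complement passes through the gate.

The triangle inequality and the rule for equal distances give

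$$k\succeq_v i\ \text{ and }\ v \text{ lies on the path from } j \text{ to } i\quad\Longrightarrow\quad k\succeq_j i. \tag{2}$$

**Lemma 1.** *Let $A$ be a part with gate $v$, let $Y\subseteq V$, and put $k=b_v(Y)$. Then*

$$b_j(Y)=b_j\big((Y\cap A)\cup\{k\}\big)\ \text{ for } j\in A,\qquad b_j(Y)=b_j\big((Y\setminus A)\cup\{k\}\big)\ \text{ for } j\notin A.$$

*Proof.* Suppose that $i=b_j(Y)\ne0$ and exactly one of $i,j$ lies in $A$. The path from $j$ to $i$ contains $v$, so $d(v,i)\le\rho$ and $k\succeq_v i$. By (2), $k\succeq_j i$, whence $i=k$. In all other cases the claim is immediate. □

Call $b_v(Y)$ the *trace* of $Y$, and call the pair $(Y\cap A,\,b_v(Y))$ the *fragment* of $Y$ on $A$. If $Y$ and $Y'$ have the same trace, then so does $(Y'\cap A)\cup(Y\setminus A)$. We can therefore replace a fragment by any other fragment with the same trace. By Lemma 1, this does not change $b_j$ for any $j\notin A$.

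The fragment of a pair $(X,Z)$ is defined componentwise. It determines

$$F_A=\sum_{j\in A}r_j-g(Z\cap A),\qquad L_A=\sum_{j\in A}l_j-f(X\cap A).$$

The differences $F-F_A$ and $L-L_A$ are unchanged by a replacement.

**Lemma 2.** *Consider a problem whose solutions are subsets of $V$, or pairs of subsets. Suppose that a polynomial procedure either discards a given fragment or assigns it a type and a score, so that:*

- *the type determines the traces, and there are at most $s$ types for each part;*
- *no fragment of an optimal solution is discarded;*
- *an optimal solution remains optimal when its fragment is replaced by one of the same type and no smaller score.*

*Then a list of at most $s$ solutions that contains an optimal one can be built in time $s^2\cdot\mathrm{poly}$.*

*Proof.* We build a list of fragments for every part, treating smaller parts first. For a singleton, all fragments are candidates. For a union of two parts, take one listed fragment of each, unite their sets, and try all traces that yield a fragment. Among the candidates that are not discarded, keep one of the largest score in each type.

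We claim that, at every stage, some optimal solution has a listed fragment on each inclusion-maximal part treated so far. When the next part $A$ is treated, the fragment of this solution on $A$ is a candidate. Replace it by the listed fragment of the same type. The solution remains optimal. The other maximal parts are disjoint from $A$, so their fragments do not change. This proves the claim, and the list for $V$ is the required one. □

**Lemma 3.** *A function $\sum_j c_j(b_j(Z))-\sum_{i\in Z}c'_i$ with explicitly given rational coefficients can be maximized in polynomial time, even if some sites are required and some are forbidden.*

*Proof.* Apply Lemma 2. Discard the fragments that violate a restriction inside $A$. The type is the trace, and the score is the sum of the terms indexed by $A$. □

In particular, $F^*(X)$ and $L^\pm(X)$ are computable in polynomial time. It suffices to maximize $(W+1)F\pm\sum_j l_j$ over $Z$, where $W=\sum_j\max_i p_{ij}$.

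## 3. THE EXACT ALGORITHMS

Until the end of the proof of Theorem 1, assume that the profits are monotone, $g_i\le K$ for all $i$, and $\rho=\infty$.

Fix $X$ and a part $A$ with gate $v$. Put $r_A(Y)=\sum_{j\in A}r_j(X,Y)$. For $k\in V\cup\{0\}$, define

$$T(k)=\begin{cases}\max\{r_A(Y)-g(Y):\ Y\subseteq A,\ i_v(Y)\succeq_v k\}, & k\in A,\\[2pt] \max\{r_A(Y\cup\{k\})-g(Y):\ Y\subseteq A\}, & k\notin A.\end{cases}$$

In the first line the follower must offer the outside consumers a site at least as good as $k$. In the second line it receives the outside site $k$ for free.

Define $\overline T$ by the same formulas with $V\setminus A$ in place of $A$ and with the same $v$. The table $T$ depends only on the fragment of $X$, and Lemma 3 computes it in polynomial time. The table $\overline T$ does not change when this fragment is replaced.

**Lemma 4.** *We have $F^*(X)=\max_k\big(T(k)+\overline T(k)\big)$. If $Z$ is an optimal response with trace $k$, then $F_A=T(k)$.*

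*Proof.* By Lemma 1, every $Z$ with trace $k$ satisfies

$$F_A\le T(k),\qquad F-F_A\le\overline T(k). \tag{3}$$

Conversely, let $Y$ and $\overline Y$ attain $T(k)$ and $\overline T(k)$, and put $Z=Y\cup\overline Y$.

Suppose that $k\in A$. By (1), $r_A(Z)\ge r_A(Y)$. By (2), every $j\notin A$ has $i_v(Y)\succeq_j k$, so $r_j(X,Z)\ge r_j(X,\overline Y\cup\{k\})$. Hence $F(X,Z)\ge T(k)+\overline T(k)$.

The case $k\in V\setminus A$ is symmetric, and for $k=0$ the same inequality follows directly from (1). This proves the formula. For an optimal response, both inequalities in (3) must therefore be equalities. □

**Lemma 5.** *For a fixed part, at most $(m+1)^{2K}$ functions $k\mapsto T(k)-T(0)$ occur as $X$ varies.*

*Proof.* For $k\in A$ we have

$$T(0)-K\le T(k)\le T(0).$$

Indeed, adding the gate $v$ to a set $Y$ costs at most $K$, does not reduce $r_A$, and meets the constraint.

For $k\in V\setminus A$ we have

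$$T(0)\le T(k)\le T(0)+K.$$

Indeed, every consumer in $A$ prefers $v$ to $k$, so the free site $k$ can be replaced by $v$ at cost at most $K$.

List the sites in the order $\succ_v$, best first. On $A$ the function $T$ is nondecreasing, because the constraint weakens. On $V\setminus A$ it is nonincreasing, by (1) and (2). A monotone sequence of length at most $m$ with values in a given set of $K+1$ integers is determined by $K$ thresholds. There are two such sequences, which gives the bound. □

**Theorem 1.** *Suppose that the profits are monotone nonnegative integers and $g_i\in\{1,\dots,K\}$ for all $i$. Then an optimal cooperative solution on a tree can be found in time $(m+1)^{4K}\cdot\mathrm{poly}$.*

*Proof.* We apply Lemma 2 to pairs $(X,Z)$. A pair is optimal if it maximizes $L$ subject to $F(X,Z)=F^*(X)$.

Consider a fragment in which the leader has trace $a$ and the follower has trace $k$. Discard it if $f(X\cap A)=\infty$ or $F_A\ne T(k)$. Otherwise its type is $(a,\,k,\,T-T(0))$, and its score is $L_A$. By Lemma 5 there are at most $(m+1)^{2K+2}$ types. By Lemma 4 no fragment of an optimal pair is discarded.

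Replace a fragment of an optimal pair by another of the same type. All entries of $T$ change by one constant $c$, while $\overline T$ stays the same. By Lemma 4, $F^*$ changes by $c$. Both fragments satisfy $F_A=T(k)$, so $F$ also changes by $c$. Thus the new set of the follower is an optimal response to the new set of the leader. The value $L$ changes by the difference of the scores.

So Lemma 2 applies. From its final list, select a pair with the largest $L$ among those satisfying $F(X,Z)=F^*(X)$. This proves Theorem 1. □

The cooperative optimum is an upper bound for the noncooperative one. If the set $X$ found in Theorem 1 has $L^-(X)=L^+(X)$, then it solves both problems.

The second algorithm finds noncooperative solutions and does not need monotonicity.

**Theorem 2.** *Suppose that $p_{ij}=0$ for $d(i,j)>\rho$ and that every ball of radius $\rho$ about a vertex contains at most $N$ vertices. Put $U=g(V)+\sum_j\max_i p_{ij}$. Then an optimal noncooperative solution can be found in time $(U+1)^{O(N)}\cdot\mathrm{poly}$.*

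*Proof.* We apply Lemma 2 to the sets $X$. A trace now takes at most $N+1$ values.

Fix a fragment of $X$ on $A$ with finite cost. For each trace $k$, let $\Phi(k)$ be the maximum of $F_A$ over the follower's fragments with trace $k$. Let $\Lambda(k)$ be the minimum of $\sum_{j\in A}l_j$ over the fragments attaining $\Phi(k)$. Both are computable by Lemma 3, and each ranges over at most $U+1$ integers.

The type consists of the trace of $X$ and the tables $\Phi$ and $\Lambda$. The score is $-f(X\cap A)$. There are at most $(N+1)(U+1)^{2N+2}$ types.

Once $k$ is fixed, the follower's choices inside and outside $A$ are independent. Hence $L^-(X)+f(X\cap A)$ is determined by the type and by $X\setminus A$. This is the replacement property required in Lemma 2. □

## 4. THE COMPLEXITY OF THE PROBLEM

The next theorem shows that each of the three hypotheses of Theorem 1 matters: the cooperative rule, the bound on the costs, and monotonicity.

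**Theorem 3.** *On trees with $p_{ij}\in\{0,1\}$ and $f_i\in\{0,1,\infty\}$, the following problems are strongly NP-hard:*

(a) *the noncooperative problem with monotone profits and $g_i\in\{1,2,3\}$;*

(b) *the cooperative problem with monotone profits and no constant bound on $g_i$;*

(c) *the cooperative problem with $g_i=1$ and profits that need not be monotone.*

*Proof.* We reduce from Vertex Cover. Take a graph with vertices $t=1,\dots,n$ and edges $\delta=1,\dots,C$, and an integer $q$ with $0\le q<n$. For $\delta\le C$, put

$$\sigma_\delta=C+n-\delta,\qquad a_t(\delta)=\sigma_\delta+[\,t\text{ is an end of }\delta\,],\qquad \theta_\delta=(n-q)\sigma_\delta+1.$$

Put also $a_t(C+1)=\theta_{C+1}=0$. Both $a_t$ and $\theta$ are nonincreasing in $\delta$.

For a set $B$ of graph vertices, let $E_B(\delta)=\sum_{t\notin B}a_t(\delta)$. For $\delta\le C$ this equals $(n-|B|)\sigma_\delta+u_\delta$, where $u_\delta$ is the number of ends of $\delta$ outside $B$.

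A cover $B$ of size exactly $q$ satisfies $E_B(\delta)\le\theta_\delta$ for all $\delta$, and therefore

$$|B|+E_B(\delta)\le q+\theta_\delta,\qquad \delta=1,\dots,C+1. \tag{4}$$

Conversely, suppose that (4) holds. Taking $\delta=C+1$ gives $|B|\le q$. For $\delta\le C$ we get $(q-|B|)(\sigma_\delta-1)+u_\delta\le1$, so $u_\delta\le1$. Thus $B$ is a cover of size at most $q$.

All three trees have the same skeleton. Put $\lambda=C+2$ and $D=2\lambda$. A center $o$ is joined to vertices $s_\delta$ by edges of length $\delta$, for $1\le\delta\le C+1$. It is joined to vertices $v_t$ by edges of length $\lambda$.

We attach paths, called *tails*, to the skeleton. Let $Q$ be their number. Each tail ends in a vertex $z$. The leader pays 0 at every $z$, pays 1 at every $v_t$, and cannot open any other site. Let $B$ be the set of those $t$ for which the leader opens $v_t$. In each construction, opening a site $z$ does not change the set of optimal responses, so we assume that all these sites are open.

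A consumer of *radius* $r$ yields profit 1 at the sites within distance $r$ and 0 elsewhere. Such profits are monotone. Consumers not mentioned below yield no profit.

(a) A tail has consecutive vertices $c_1,c_2,c_3,z$. Its edge lengths, starting from the skeleton, are $D,3D,3D,1$. We attach tails as follows:

- For each $t$ and each $\delta\le C$, attach $a_t(\delta)-a_t(\delta+1)$ tails to $v_t$, in which $c_1$ has radius $D+\lambda+\delta$. The sites within this radius are $c_1,v_t,o,s_1,\dots,s_\delta$.
- For each $\delta\le C+1$, attach $\theta_1-\theta_\delta$ tails to $s_\delta$, in which $c_1$ has radius $D$. The sites within this radius are $c_1$ and $s_\delta$.

In every tail, $c_2$ has radius $3D$ and reaches $c_1,c_2,c_3$, while $c_3$ has radius 1 and reaches $c_3$ and $z$. The center has radius $C+1$ and reaches itself and all $s_\delta$. The follower pays 1 at the sites $c_1$ and $s_\delta$, pays 2 at the sites $c_3$, and pays 3 elsewhere.

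Split $F$ into one term for each tail and one for the skeleton, counting the consumers and sites located there. The skeleton term is at most 0. It equals 0 exactly when the follower opens either nothing or a single $s_\delta$ in the skeleton. The term of a tail is at most 1, with equality in exactly three cases:

1. only $c_1$ is opened in the tail;
2. nothing is opened in the tail, and consumer $c_1$ yields profit to a follower's site in the skeleton;
3. only $c_3$ is opened in the tail, and consumer $c_1$ yields profit to a follower's site in the skeleton.

Opening all sites $c_1$ attains all these maxima at once. So a response is optimal if and only if it attains each of them. Under such a response the leader earns 1 from a tail in cases 1 and 2, and nothing in case 3.

Suppose that the follower opens $s_\delta$. Case 3 is available in the $\theta_1-\theta_\delta$ tails at $s_\delta$, and in $a_t(\delta)$ tails at $v_t$ for every $t\notin B$. It is not available at $v_t$ with $t\in B$, because $v_t$ is nearer to $c_1$ than $s_\delta$ is. Therefore

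$$L^-=Q-|B|-\max_\delta\big(\theta_1-\theta_\delta+E_B(\delta)\big).$$

This is at least $Q-q-\theta_1$ if and only if (4) holds.

(b) For each $t$ and each $\delta\le C$, attach to $v_t$ a total of $a_t(\delta)-a_t(\delta+1)$ tails with two vertices $c,z$. Their edge lengths are $D$ and $D+\lambda+\delta+\frac12$. The radius of $c$ is $d(c,z)$. The follower pays $\theta_\delta$ at $s_\delta$ for $\delta\le C$. At every other site it pays $Q+1$, which exceeds the total revenue.

The site $s_\delta$ earns $E_B(\delta)$. The sets of consumers from which these sites earn are nested, so an optimal response contains at most one site.

If $E_B(\delta)\le\theta_\delta$ for all $\delta\le C$, then the empty response is optimal and $L^+=Q-|B|$. Otherwise every optimal response captures more than $\theta_C>q$ of the consumers $c$, and $L^+<Q-q$. Thus a cover of size $q$ gives $L^+=Q-q$, while $L^+\ge Q-q$ implies (4).

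(c) Attach to $v_t$ one tail for each edge $\delta$ incident with $t$, and $n$ further tails. Each tail has vertices $c,z$ and edge lengths $D,2D$. Consumer $c$ yields profit 1 at $v_t$ and at its own $z$. If its tail corresponds to an edge $\delta$, it also yields profit 1 at $s_\delta$. All other profits are 0, and all $g_i$ equal 2 in a first version of the instance.

A follower's site $v_t$ could earn from many tails in this version, so we make two changes. First, set the profit of every $c$ at $v_t$ to 0. Second, move the leader's site of cost 1 from $v_t$ to a position that the follower can never use profitably. The following final form of the instance does both and has all $g_i=1$.

Keep the tails that correspond to edges. Their consumers yield profit 1 at their site $s_\delta$ and 0 at every other site. Remove the $n$ further tails from the vertices $v_t$. Instead, attach $n$ tails to $o$, with edge lengths $D$ and $D+C+\frac32$. The consumer $c$ of such a tail yields profit 1 at its own $z$ and 0 elsewhere. The leader's sites remain the vertices $v_t$ and $z$, and all $g_i=1$. In this instance a follower's site $z$ earns at most its cost, so opening the sites $z$ cannot harm the leader. We keep them open.

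Only a site $s_\delta$ can now earn anything for the follower, and it earns at most $u_\delta$.

If $B$ is a cover, the empty response is optimal. Each of the $n$ consumers attached to $o$ prefers its own $z$ to all $v_t$, which are at distance $D+C+2$. Hence $L^+=n-|B|$.

If $B$ misses an edge $\delta$, then $s_\delta$ alone earns 2 at cost 1. So every optimal response contains some $s_{\delta'}$. That site is within distance $D+C+1$ of these $n$ consumers, and the leader loses all of them. Hence $L^+\le0$.

Consequently $L^+\ge n-q$ if and only if $B$ is a cover of size at most $q$.

In all three cases the tree has polynomial size. After the lengths are doubled, all finite numbers are polynomially bounded integers. This proves Theorem 3. □

## 5. THE RANDOM TEST INSTANCES

The class *TreeNE* of [3] is generated as follows. We take all choices to be independent and uniform on the stated ranges.

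- Each new vertex is joined to a random earlier vertex.
- With probability 0.9 the length of the new edge lies in $[1,15]$. Otherwise it lies in $[100,150]$.
- The costs are $f_i\in\{30,\dots,39\}$ and $g_i\in\{20,\dots,29\}$.
- Consumer $j$ has a budget in $\{5,\dots,9\}$. The profit $p_{ij}$ equals this budget if $d(i,j)\le100$, and is 0 otherwise.

We recall the method of [3]. A partial solution $y$ splits the sites into closed, open, and free ones, denoted by $I^0(y)$, $I^1(y)$, and $I^*(y)$. An *extension* of $y$ is a set $X\supseteq I^1(y)$ disjoint from $I^0(y)$. Put $i_j(y)=i_j(I^1(y))$ and $J_i(y)=\{j: i\succ_j i_j(y)\}$.

The set $R(y)$ consists of the sites $i\notin I^1(y)$ with $\sum_{j\in J_i(y)}p_{ij}<g_i$. The set $S(y)$ consists of the free sites $i$ that satisfy two conditions:

- $\sum_{j\in J_i(y)}(p_{ij}-p_{i_j(y)j})\le f_i$;
- $k\in R(y)$ whenever $j\in J_i(y)$ and $i\succeq_j k\succ_j i_j(y)$.

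Given a consumer $j_0$ and a site $i_0\notin I^0(y)$, put $\Gamma=\{i: i\succ_{j_0}i_0\}$, and obtain $y'$ from $y$ by opening $i_0$. For $k\in\Gamma$, let $J(k)$ be the set of consumers $j$ such that

$$\{i: i\succ_j i_j(y')\}\subseteq\Gamma\cup R(y'),\qquad \{i: i\succ_j k\}\subseteq\Gamma\cup I^0(y')\cup S(y'). \tag{5}$$

The site $i_0$ belongs to $I_{j_0}(y)$ if $\Gamma\cap I^1(y)=\varnothing$ and $\sum_{j\in J(k)}p_{kj}<g_k$ for all $k\in\Gamma$. When $y$ has free sites, the upper bound $H(y)$ is the maximum, over the extensions $X$, of

$$\sum_{j:\ i_j(X)\in I_j(y)}p_{i_j(X)j}-f(X). \tag{6}$$

We use two facts about an extension $X$ of $y$ under monotone profits.

- **(A)** If consumer $j$ brings the leader positive profit under a noncooperative response to $X$, then $i_j(X)\in I_j(y)$ [3, Lemma 2].
- **(B)** If $i\in X\cap S(y)$, then $L^-(X\setminus\{i\})\ge L^-(X)$ [3, proof of Lemma 1].

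By an *$\varepsilon$-search tree* we mean a tree of partial solutions whose root has all sites free. At a node $y$ with free sites, one of three things is done:

- the search branches on a free site;
- it closes some sites of $S(y)$;
- it stops, which is allowed only if $(1-\varepsilon)H(y)\le L^*$, where $L^*=\max_X L^-(X)$.

The algorithm of [3] builds such a tree for every branching rule and every initial record. It spends at least one step on each leaf.

**Theorem 4.** *There are constants $c_0,\varepsilon_0>0$ such that the following hold for a random TreeNE instance with probability tending to 1 as $m\to\infty$:*

(a) *an optimal noncooperative solution can be found in time $\exp(O(\log^{101}m))\cdot\mathrm{poly}$;*

(b) *for $0\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-search tree has at least $2^{c_0m}$ leaves.*

*An optimal cooperative solution can be found in polynomial time for every TreeNE instance.*

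For the proof, call a subtree a *trap* if it has the following form. It is a path $w_1,\dots,w_8$ joined to the rest of the tree only by an edge of length greater than 100 at $w_1$. Its edge lengths increase strictly along the path and are at most 14. Its budgets are $6,6,6,9,5,5,5,5$. All its sites have $f_i=30$ and $g_i=20$.

Every site of a trap is within distance 100 of all its consumers and of no others. Hence $L^-$ is a sum of independent terms, one for each trap and one for the rest of the tree. A trap is *untouched* by $y$ if all its sites are free.

**Lemma 6.** *Every nonempty set of leader's sites in a trap makes a negative contribution to $L^-$. If a trap is untouched by $y$, then it contains no site of $S(y)$, and opening only $w_4$ in it contributes at least 2 to (6).*

*Proof.* The total budget is 47, so two or more facilities make a loss. Suppose that the leader opens only $w_t$.

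If $t\le4$, the consumers beyond $w_t$ have total budget at least 20, and the site $w_{t+1}$ captures all of them. On that side, an optimal response therefore captures either all consumers or none. Capturing none is optimal only in case of a tie, and the noncooperative rule excludes it. So the leader collects at most 27. If $t\ge5$, the same argument on the other side leaves the leader at most 20. Both amounts are below 30.

Now let the trap be untouched. Each of its sites $i$ has $\sum_{j\in J_i(y)}p_{ij}=47$. Thus $i\notin R(y)$, and taking $k=i$ in the definition of $S(y)$ shows that $i\notin S(y)$.

Take $i_0=w_4$. We show that $w_4\in I_{j_0}(y)$ for $j_0=w_1,\dots,w_5$. In each case $\Gamma$ lies in the trap, so it is disjoint from $I^1(y)$. By the second condition in (5), every consumer in $J(k)$ prefers $k$ to $w_4$.

- For $j_0=w_4$, the set $\Gamma$ is empty.
- For $j_0\in\{w_1,w_2,w_3\}$, we have $\Gamma\subseteq\{w_1,w_2,w_3\}$. The sum over $J(k)$ is at most $18<20$.
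- For $j_0=w_5$, we have $\Gamma=\{w_5\}$, because the lengths increase. The site $w_5$ attracts budget 20 against $y'$, so $w_5\notin R(y')$. Consumer $w_6$ ranks $w_5$ between $w_6$ and $w_4$, so $w_6\notin S(y')$. By (5), consumer $w_6$ is not in $J(w_5)$. The sum over $J(w_5)$ is therefore at most $15<20$.

The contribution to (6) is at least $18+9+5-30=2$. □

*Proof of Theorem 4.* The statement about cooperative solutions is Theorem 1 with $K=29$.

(a) With probability tending to 1, the maximum degree of a random recursive tree is $O(\log m)$ [6]. All lengths are at least 1, so a ball of radius 100 has $O(\log^{100}m)$ vertices. Apply Theorem 2 with $\rho=100$ and $U\le38m$.

(b) For each finite rooted tree, the proportion of vertices of a random recursive tree whose subtree is isomorphic to it converges in probability to a positive constant [1]. The lengths, costs, and budgets are independent of the shape of the tree. Hence, for some $c>0$, the number $M$ of disjoint traps is at least $cm$ with probability tending to 1. Assume this, and put $h=\lfloor M/32\rfloor$ and $\varepsilon_0=c/10$.

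Let $X^*$ be an inclusion-minimal maximizer of $L^-$. By Lemma 6 it avoids the traps. Given a string in $\{0,1\}^h$, descend the search tree by the following rules until the string is used up:

- at a branching on a site of an untouched trap, follow the next bit of the string;
- at a branching on any other site of a trap, close the site;
- at a branching outside the traps, follow $X^*$.

Closing sites of $S(y)$ never affects an untouched trap, by Lemma 6. Nor does it close a site $i\in X^*$. Otherwise, fact (B) applied to the extension $X^*\cup I^1(y)$, together with the additivity of $L^-$, would give $L^-(X^*\setminus\{i\})\ge L^*$. This contradicts minimality.

Thus every node $y$ on the way agrees with $X^*$ outside the traps. It touches at most $h$ traps and opens at most one site in each.

Extend $y$ by $X^*$ and by the site $w_4$ of every untouched trap. By (A), the rest of the tree contributes at least $L^*$ to (6). A touched trap contributes at least $-30$, and an untouched one at least 2. Therefore

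$$H(y)\ge L^*-30h+2(M-h)\ge L^*+M.$$

Since $L^*\le9m$ and $M\le m/8$, we have $\varepsilon(L^*+M)<cm\le M$. Hence $(1-\varepsilon)H(y)>L^*$, and the search cannot stop at $y$.

So each of the $2^h$ strings is used up. The descents for two different strings separate at a branching. The search tree therefore has at least $2^h$ leaves, and we may take $c_0=c/33$. This proves Theorem 4. □
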